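# Generalized Mixed Variational-like Inequalities with Nonconvex Compact Values: Existence and the Critical Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be a multifunction with norm compact values of arbitrary shape. Suppose that each $\xi\in T(x)$ can be matched with some $\zeta\in T(y)$ such that $\|\zeta-\xi\|\le\omega(\|y-x\|)$ and $\langle\zeta-\xi,y-x\rangle\ge0$. We prove that if $\liminf_{t\to0^+}\omega(t)^2/t=0$, then the mixed variational inequality for $T$ has a solution on every weakly compact convex subset of a Banach space. The same holds on weak\* compact convex sets when $T$ takes values in the predual. Without the mixed term, a quasimonotone matching suffices. The condition on $\omega$ is necessary in every finite dimension $d\ge3$ in the monotone case and $d\ge2$ in the quasimonotone case. In lower dimensions the problem without mixed term is solvable for every modulus.

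**Key words:** *variational-like inequalities, nonconvex values, monotone and quasimonotone multifunctions, Nadler's lemma, modulus of continuity*

**Mathematics Subject Classification:** *49J40, 47J20, 47H04, 47H05, 47H10*

## 1 Introduction

The variational inequality for a multifunction $T$ on a convex set $K$ asks for $x\in K$ and a single $\xi\in T(x)$ such that $\langle\xi,y-x\rangle\ge0$ for all $y\in K$. If the values are compact and convex, it is enough to find one $\xi$ for each $y$, because a minimax theorem then supplies a common one. Composite multifunctions $H(x,V(x))$ seldom have convex values, so this step is not available for them. Continuity alone does not help, even in the plane [16].

The theorem of Hartman and Stampacchia [7] has been extended to quasimonotone multifunctions with convex values by Aussel and Hadjisavvas [1]. In finite dimensions, Saigal [14] allowed contractible values. For values of arbitrary shape, the standard results are metric. They include the contraction theorem of Nadler [11], the theorems of Lami Dozo [9] and Lim [10] on nonexpansive multifunctions, and iterative schemes for Lipschitz, strongly monotone data such as [17].

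Ceng, Ansari and Yao [3] proposed to join these two lines of work by using Nadler's lemma inside Minty's argument, in both reflexive and nonreflexive spaces. In the proof of [3, Theorem 2.7], however, the functional is extracted after $y$ has been fixed, so it may depend on $y$. This leads to the question of when monotonicity produces a single functional in the absence of convexity.

A Hausdorff continuous multifunction that is monotone in the usual sense is single-valued at interior points. We therefore state monotonicity in the form of Nadler's lemma: for all $x,y\in K$ and $\xi\in T(x)$ there is $\zeta\in T(y)$ with
$$\|\zeta-\xi\|\le\omega(\|y-x\|),\qquad \langle\zeta-\xi,y-x\rangle\ge0. \tag{1.1}$$
Up to sign, the second inequality is a case of the one-sided Lipschitz condition of Donchev and Farkhi [5]. Solvability under that condition was studied for convex values in [2, 12]. A coupled condition of the type (1.1) was used for differential inclusions in [6].

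In this paper we show that, for norm compact values, existence under (1.1) is governed by the condition
$$\liminf_{t\to0^+}\frac{\omega(t)^2}{t}=0. \tag{1.2}$$
Under (1.2), Theorem 3.4 solves the mixed problem on weakly compact convex sets, and on weak\* compact convex sets when $T$ takes values in the predual. It also treats coercive problems and, without the mixed term, quasimonotone multifunctions. It contains the Hartman–Stampacchia theorem for bounded operators and the fixed point theorem for compact-valued nonexpansive multifunctions in Hilbert space. To our knowledge it is new even for Lipschitz multifunctions.

Theorem 4.4 determines, in each finite dimension, exactly which moduli guarantee existence. In particular, every Hölder exponent greater than $1/2$ suffices, while the exponent $1/2$ fails in $\mathbb R^3$ even under strong monotonicity.

The proof uses no topological fixed point theorem. Each point of the graph of $T$ cuts a convex piece from $K$. We minimize a strongly convex function over that piece, as in projection methods such as [15], and then maximize the resulting value over the graph. A perturbation of $\xi$ changes this value by a linear term, controlled by monotonicity, and a quadratic term, controlled by (1.2).

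Throughout, $2^Y$ denotes the family of nonempty subsets of $Y$. A polytope is the convex hull of a nonempty finite subset of $K$.

## 2 Generalized Mixed Variational-like Inequalities on Polytopes

Unless otherwise stated, $X$ and $Y$ are real Banach spaces with either $Y=X^*$ or $X=Y^*$. We write $\tau$ for the weak topology of $X$ in the first case and for the weak\* topology in the second. The set $K\subseteq X$ is nonempty and convex, and the data satisfy the following assumptions.

- **(A1)** $T:K\to2^Y$ has norm compact values and is upper semicontinuous for the norm topologies.
- **(A2)** $\eta:K\times K\to X$ is affine in each variable and Lipschitz on bounded sets, $\eta(x,x)=0$, and each $\eta(y,\cdot)$ is continuous from $\tau$ to $\tau$.
- **(A3)** $\varphi:K\times K\to\mathbb R$ vanishes on the diagonal. It is concave and $\tau$-upper semicontinuous in the first variable, convex in the second, and continuous on $Q\times Q$ for every polytope $Q$.

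Put $F(\xi,x,y)=\langle\xi,\eta(y,x)\rangle+\varphi(x,y)$. We consider the problem
$$\text{(P)}\qquad\text{find }\hat x\in K\text{ and }\hat\xi\in T(\hat x)\text{ such that }F(\hat\xi,\hat x,y)\ge0,\quad\forall y\in K.$$
The problem of [3] has this form, with $T(x)=A(g(x),H(x,V(x)))$ and $\varphi(x,y)=f(y)-f(x)$. The basic example of (A2) is $\eta(y,x)=y-x$.

For $Q\subseteq K$ let $\Gamma(Q)=\{(x,\xi):x\in Q,\ \xi\in T(x)\}$. By (A1), this set is norm compact when $Q$ is. For $\sigma=(x,\xi)$ write $F_\sigma=F(\xi,x,\cdot)$, a convex function that vanishes at $x$. We call $\sigma\in\Gamma(Q)$ a *solution on $Q$* if $F_\sigma\ge0$ on $Q$.

We shall use two standard facts.

**Lemma 2.1** ([13, Theorems 10.2 and 28.2]). *Let $Q$ be a polytope.*

(i) *A lower semicontinuous convex function $Q\to\mathbb R$ is continuous.*

(ii) *Let $c,g:Q\to\mathbb R$ be continuous and convex, with $\min_Qg<0$. If $\bar y$ minimizes $c$ on $\{g\le0\}$, then there is $\lambda\ge0$ such that $\lambda g(\bar y)=0$ and $\bar y$ minimizes $c+\lambda g$ on $Q$.*

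A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0^+)=0$.

**Definition 2.2.** $T$ is *Nadler monotone with modulus $\omega$* if for all $x,y\in K$ and $\xi\in T(x)$ there is $\zeta\in T(y)$ such that
$$\|\zeta-\xi\|\le\omega(\|y-x\|)\quad\text{and}\quad\langle\zeta-\xi,\eta(y,x)\rangle\ge0.$$
It is *Nadler quasimonotone with modulus $\omega$* if the second inequality is replaced by the implication
$$\langle\xi,\eta(y,x)\rangle>0\ \Longrightarrow\ \langle\zeta,\eta(y,x)\rangle\ge0.$$

For compact values, either property implies the upper semicontinuity in (A1). Our proofs need only the following infinitesimal version along segments.

**Definition 2.3.** *Condition* (N) holds if, for every $\sigma=(x,\xi)\in\Gamma(K)$ and $v\in K$, there are $t_k\in(0,1)$ with $t_k\to0$ and $\sigma_k=(x_k,\xi_k)\in\Gamma(K)$ with $x_k=x+t_k(v-x)$, such that:

- **(N1)** $\|\xi_k-\xi\|^2=o(t_k)$;
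- **(N2)** if $F_\sigma(v)=0$ and $F_\sigma$ takes a positive value on $K$, then $\langle\xi_k-\xi,\eta(v,x)\rangle\ge-o(t_k)$.

We call such a sequence $(\sigma_k)$ *admissible from $\sigma$ towards $v$*.

**Lemma 2.4.** *Let $\omega$ satisfy* (1.2). *If $T$ is Nadler monotone with modulus $\omega$, then* (N) *holds for every $\varphi$. If $T$ is Nadler quasimonotone with modulus $\omega$, then* (N) *holds for $\varphi=0$.*

*Proof.* We may assume $v\ne x$. Choose $s_k\to0^+$ with $\omega(s_k)^2/s_k\to0$, and put $t_k=s_k/(2\|v-x\|)$. Definition 2.2 gives $\xi_k\in T(x_k)$ with $\|\xi_k-\xi\|\le\omega(s_k)$, which implies (N1). Since $\eta(x_k,x)=t_k\eta(v,x)$, it also gives (N2) in the monotone case.

In the quasimonotone case, suppose that $\langle\xi,\eta(v,x)\rangle=0<\langle\xi,\eta(z,x)\rangle$ for some $z\in K$. Fix $k$ and put $y_\theta=(1-\theta)x_k+\theta z$. For small $\theta>0$ we have $\|y_\theta-x\|\le s_k$ and $\langle\xi,\eta(y_\theta,x)\rangle>0$. Hence some $\zeta_\theta\in T(y_\theta)$ satisfies
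$$\|\zeta_\theta-\xi\|\le\omega(s_k),\qquad\langle\zeta_\theta,\eta(y_\theta,x)\rangle\ge0.$$
Take for $\xi_k$ a cluster point of $\zeta_\theta$ as $\theta\to0^+$. It belongs to $T(x_k)$, and (N1) and (N2) hold. □

Let $Q$ be a polytope and fix a Euclidean norm $|\cdot|$ on its linear span. A *cost* on $Q$ is a continuous function $c$ such that $c-|\cdot|^2$ is convex. For $\sigma=(x,\xi)\in\Gamma(Q)$ define
$$D(\sigma)=\min\{c(y):y\in Q,\ F_\sigma(y)\le0\}. \tag{2.1}$$
The feasible set contains $x$, and the minimizer $y_\sigma$ is unique.

**Lemma 2.5.** *Suppose that $\sigma=(x,\xi)\in\Gamma(Q)$ is not a solution on $Q$, and put $\bar y=y_\sigma$. Then $D$ is continuous at $\sigma$, and there is $\lambda\ge0$ with the following properties.*

(a) *$c(y)+\lambda F_\sigma(y)\ge D(\sigma)+|y-\bar y|^2$ for all $y\in Q$.*

(b) *If $(\sigma_k)$ is admissible from $\sigma$ towards $v\in Q$, then*
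$$D(\sigma_k)\ge D(\sigma)+\lambda\langle\xi_k-\xi,\eta(\bar y,x_k)\rangle+\lambda t_kF(\xi,v,\bar y)-o(t_k).$$

(c) *If $(\sigma_k)$ is admissible from $\sigma$ towards $\bar y$, then $D(\sigma_k)\ge D(\sigma)-o(t_k)$.*

*Proof.* Lower semicontinuity of $D$ follows from the compactness of $Q$ and the continuity of $F$. Choose $w\in Q$ with $F_\sigma(w)<0$. For $0<\theta<1$, the point $(1-\theta)\bar y+\theta w$ is feasible in (2.1) for all pairs near $\sigma$. Letting $\theta\to0$ gives upper semicontinuity at $\sigma$.

If $\bar y$ minimizes $c$ on all of $Q$, take $\lambda=0$. Otherwise take $\lambda$ from Lemma 2.1(ii), and note that $F_\sigma$ is then positive at the minimizer of $c$. In both cases $\lambda F_\sigma(\bar y)=0$, and strong convexity gives (a).

To prove (b), put $y_k=y_{\sigma_k}$, $r_k=|y_k-\bar y|$ and $g=F(\xi,v,\cdot)-F_\sigma$. Since $F(\xi,\cdot,y_k)$ is concave,
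$$0\ge F_{\sigma_k}(y_k)\ge\langle\xi_k-\xi,\eta(y_k,x_k)\rangle+F_\sigma(y_k)+t_kg(y_k).$$
Multiply by $\lambda$, add $c(y_k)$ and use (a). With a constant $L$ given by (A2), we obtain
$$D(\sigma_k)\ge D(\sigma)+\lambda\langle\xi_k-\xi,\eta(\bar y,x_k)\rangle+\Big[\tfrac12r_k^2-\lambda L\|\xi_k-\xi\|r_k\Big]+\Big[\tfrac12r_k^2+\lambda t_kg(y_k)\Big].$$
The first bracket is at least $-\frac12\lambda^2L^2\|\xi_k-\xi\|^2$, which is $-o(t_k)$ by (N1).

Since $g$ is continuous on $Q$, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $g(y)\ge g(\bar y)-\varepsilon-C_\varepsilon|y-\bar y|^2$ on $Q$. Hence the second bracket is at least $\lambda t_k(g(\bar y)-\varepsilon)$ for large $k$. As $\lambda g(\bar y)=\lambda F(\xi,v,\bar y)$, this proves (b).

For (c), take $v=\bar y$ in (b). Then $F(\xi,\bar y,\bar y)=0$ and $\eta(\bar y,x_k)=(1-t_k)\eta(\bar y,x)$. If $\lambda=0$ we are done. If $\lambda>0$, then $F_\sigma(\bar y)=0$ and $F_\sigma$ takes a positive value, so (N2) applies. □

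**Theorem 2.6.** *Under* (A1)–(A3) *and* (N), *there is a solution on every polytope $Q$.*

*Proof.* Suppose not. By compactness there is $\gamma>0$ such that $\min_QF_\sigma\le-\gamma$ for all $\sigma\in\Gamma(Q)$. Fix $z\in Q$ and use the cost $c(y)=|y-z|^2$. Let $M>0$ bound $c(y)$ and $|F_\sigma(y)|$ for $y\in Q$ and $\sigma\in\Gamma(Q)$. By Lemma 2.5, $D$ is continuous on $\Gamma(Q)$. Let $D^*$ be its maximum.

We first show that $D^*>0$. Take $\sigma=(z,\xi)\in\Gamma(Q)$, a point $w\in Q$ with $F_\sigma(w)<0$, and an admissible sequence from $\sigma$ towards $w$. For large $k$, the convex function $F_{\sigma_k}$ is negative at $w$ and vanishes at a point between $z$ and $w$. Thus $F_{\sigma_k}(z)>0$, and so $D(\sigma_k)>0$.

Choose
$$0<\delta<\min\Big\{\frac{D^*}{2M},\frac{\gamma D^*}{4M^2}\Big\},$$
and let $\sigma=(x,\xi)$ maximize $D(\sigma)-\delta c(x)$ on $\Gamma(Q)$. Then $D(\sigma)\ge D^*/2$. Lemma 2.5(a) with $y=z$ gives $\lambda\ge D^*/(2M)$.

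Suppose that $y_\sigma\ne x$. Then $c(y_\sigma)<c(x)$. Along an admissible sequence towards $y_\sigma$ we have
$$c(x_k)\le c(x)-t_k\big(c(x)-c(y_\sigma)\big).$$
Together with Lemma 2.5(c), this contradicts maximality. Hence $y_\sigma=x$.

Now choose $w\in Q$ with $F_\sigma(w)\le-\gamma$. Put $v=x+\theta(w-x)$, where $\theta\in(0,1)$ is so small that $F(\xi,v,w)\le-\gamma/2$. From
$$0=F(\xi,v,v)\le(1-\theta)F(\xi,v,x)+\theta F(\xi,v,w)$$
we get $F(\xi,v,x)\ge\theta\gamma/2$. Take an admissible sequence towards $v$. Since $\eta(x,x_k)=t_k\eta(x,v)$, Lemma 2.5(b) and the convexity of $c$ yield
$$D(\sigma_k)\ge D(\sigma)+\tfrac12\lambda\theta\gamma t_k-o(t_k),\qquad c(x_k)\le c(x)+\theta Mt_k.$$
Maximality forces $\lambda\gamma/2\le\delta M$, contrary to the choice of $\delta$. □

**Remark 2.7.** For a differentiable single-valued $T$, with $\eta(y,x)=y-x$ and $\varphi=0$, condition (N2) is the familiar first-order test for generalized monotonicity; see [4]. For single-valued continuous maps, Theorem 2.6 needs no monotonicity at all, by Brouwer's theorem. Section 4 shows that neither (N1) nor (N2) can be omitted for multifunctions.

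## 3 Generalized Mixed Variational-like Inequalities in Reflexive and Nonreflexive Banach Spaces

To pass from polytopes to $K$ we need a substitute for Minty's lemma that keeps one functional for many test points. The next two lemmas provide it. In both, we assume that (N) holds and that (P) has no solution.

**Lemma 3.1.** *Let $P$ be a polytope.*

(a) *There are a polytope $Q\supseteq P$ and a relatively open set $U\subseteq Q$ containing $P$ such that no element of $\Gamma(U)$ is a solution on $Q$.*

(b) *There is $\sigma\in\Gamma(K)$ such that $F_\sigma>0$ on $P$.*

*Proof.* The open sets $\{\sigma\in\Gamma(P):F_\sigma(w)<0\}$, $w\in K$, cover $\Gamma(P)$. Take a finite subcover, and let $Q$ be the convex hull of $P$ and the corresponding points $w$. The solutions on $Q$ form a compact set whose projection to $Q$ misses $P$. Let $U$ be the complement of this projection. This proves (a).

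For small $\theta>0$, the polytope $(1-\theta)P+\theta Q$ lies in $U$. By Theorem 2.6 there is a solution $\sigma$ on it. By (a), $F_\sigma(w)<0$ for some $w\in Q$. For $y\in P$,
$$0\le F_\sigma((1-\theta)y+\theta w)\le(1-\theta)F_\sigma(y)+\theta F_\sigma(w),$$
so $F_\sigma(y)>0$. □

**Lemma 3.2.** *Let $B$ be a polytope, and let $\sigma_0=(x_0,\xi_0)\in\Gamma(K)$ satisfy $F_{\sigma_0}>0$ on $B$. For every $s\in(0,1)$ there are $p\in sx_0+(1-s)B$ and $\zeta\in T(p)$ such that $F(\zeta,p,\cdot)\ge0$ on $B$.*

*Proof.* Apply Lemma 3.1(a) to $P=\operatorname{co}(B\cup\{x_0\})$, obtaining $Q$ and $U$. Put $B_\varepsilon=\{y\in Q:\operatorname{dist}(y,B)\le\varepsilon\}$, with the Euclidean distance. For small $\varepsilon>0$ we have $F_{\sigma_0}>0$ on $B_\varepsilon$ and $\operatorname{co}(B_\varepsilon\cup\{x_0\})\subseteq U$. Define
$$\rho=1+\max_{y\in B}|y|^2,\qquad c(y)=|y|^2+\frac\rho\varepsilon\operatorname{dist}(y,B),\qquad C=\{y\in Q:c(y)\le\rho\}.$$
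Then $c$ is a cost on $Q$, $c\le\rho-1$ on $B$, and $C\subseteq B_\varepsilon$. In particular $D(\sigma_0)>\rho$.

Consider the compact set of triples $(r,e,\xi)$ with
$$r\in[s,1],\qquad e\in C,\qquad \xi\in T(x),\quad\text{where }x=rx_0+(1-r)e.$$
Since $x\in U$, the function $\Phi=\min\{D(x,\xi),\rho\}-r$ is continuous on this set. Take a maximizing triple and put $\sigma=(x,\xi)$. Comparison with $r=1$, $\xi=\xi_0$ gives $D(\sigma)\ge\rho-1+r>\rho-1$. Hence $F_\sigma>0$ on $B$.

We claim that $r=s$. Suppose $r>s$. If $D(\sigma)\le\rho$, put $v=y_\sigma\in C$; otherwise take any $v\in C$. Along an admissible sequence towards $v$,
$$\min\{D(\sigma_k),\rho\}\ge\min\{D(\sigma),\rho\}-o(t_k).$$
This follows from Lemma 2.5(c) in the first case and from continuity in the second. Since $C$ is convex, $x_k=r_kx_0+(1-r_k)e_k$ with $e_k\in C$ and $r_k=(1-t_k)r$. For large $k$ we have $r_k\ge s$, and $\Phi$ increases by at least $rt_k-o(t_k)>0$. This contradiction proves the claim.

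For every small $\varepsilon$ we have thus found $\sigma\in\Gamma(sx_0+(1-s)B_\varepsilon)$ with $F_\sigma>0$ on $B$. Let $\varepsilon\to0$ and use the compactness of $\Gamma(Q)$. □

**Theorem 3.3.** *Let $K$ be $\tau$-compact. Under* (A1)–(A3) *and* (N), *problem* (P) *has a solution.*

*Proof.* Suppose not. The set $K$ is bounded. Let $\Delta$ be its diameter and $L$ a Lipschitz constant of $\eta$. Apply Lemma 3.1(b) to all polytopes, directed by inclusion, and pass to a subnet. We obtain pairs $\sigma_i=(x_i,\xi_i)$ such that $x_i\to u\in K$ in $\tau$, and $F_{\sigma_i}$ is eventually positive on any given polytope. We show that $u$ solves (P).

Fix a polytope $E\ni u$ and $\theta\in(0,1)$, and put $B=u+\theta(E-u)$. Using the maximum norm on $X\times Y$, define
$$\beta(s)=\sup\big\{\operatorname{dist}((p,\zeta),\Gamma(B)):(p,\zeta)\in\Gamma(K),\ \operatorname{dist}(p,B)\le s\Delta\big\}.$$
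By (A1) and the compactness of $B$, $\beta(s)\to0$ as $s\to0^+$.

Fix a small $s>0$. Lemma 3.2 eventually gives $e_i\in B$, $p_i=sx_i+(1-s)e_i$ and $\zeta_i\in T(p_i)$ such that
$$F(\zeta_i,p_i,y)\ge0,\quad\forall y\in B. \tag{3.1}$$
Choose $(a_i,\chi_i)\in\Gamma(B)$ within distance $\beta(s)$ of $(p_i,\zeta_i)$. Along a further subnet, $e_i\to e\in B$ and $(a_i,\chi_i)\to(a,\chi)\in\Gamma(B)$ in norm. Put $q=su+(1-s)e\in B$. Then $p_i\to q$ in $\tau$, and
$$\limsup_i\|p_i-q\|\le s\Delta,\qquad\|q-a\|\le s\Delta+\beta(s).$$

For $w\in E$ let $y=q+s\theta(w-q)$. Since $q-u\in(1-s)\theta(E-u)$ and
$$y-u=(1-s\theta)(q-u)+s\theta(w-u),$$
the point $y$ belongs to $B$. Moreover,
$$\limsup_i\|\eta(y,p_i)\|\le L\limsup_i\|y-p_i\|\le2Ls\Delta.$$
Replace $\zeta_i$ by $\chi$ in (3.1), estimate the error by this bound, and use the $\tau$-upper semicontinuity of $F(\chi,\cdot,y)$. Together with convexity in the last variable, this gives
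$$-2Ls\Delta\,\beta(s)\le F(\chi,q,y)\le s\theta F(\chi,q,w).$$
The factor $s$ cancels, and so
$$F(\chi,q,w)\ge-\frac{2L\Delta\,\beta(s)}{\theta},\quad\forall w\in E.$$

Let $s\to0^+$. By compactness, $\Gamma(B)$ contains a solution on $E$. Next let $\theta\to0^+$. We conclude that the compact set
$$\{\xi\in T(u):F(\xi,u,w)\ge0\ \text{ for all }w\in E\}$$
is nonempty. These sets decrease as $E$ increases, so they have a common element $\hat\xi$. Then $(u,\hat\xi)$ solves (P), a contradiction. □

We now obtain the main existence theorem. It allows unbounded sets and an additional single-valued monotone term $G$, for which no modulus is required.

**Theorem 3.4.** *Let $K$ be nonempty and convex, and suppose that its intersection with every closed ball is $\tau$-compact. Let $\eta$ satisfy* (A2), *let $T:K\to2^Y$ have norm compact values, and let the modulus $\omega$ satisfy* (1.2). *Assume that:*

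(i) *$f:K\to\mathbb R\cup\{+\infty\}$ is proper, convex and $\tau$-lower semicontinuous;*

(ii) *$G:K\to Y$ is bounded on bounded sets, and for all $x,y\in K$ we have $\langle Gy-Gx,\eta(y,x)\rangle\ge0$ and $t\mapsto\langle G(x+t(y-x)),\eta(y,x)\rangle$ is continuous at $0^+$;*

(iii) *either $T$ is Nadler monotone with modulus $\omega$, or $T$ is Nadler quasimonotone with modulus $\omega$ and $f=0$, $G=0$;*

(iv) *there are $y_0\in\operatorname{dom}f$ and $r>\|y_0\|$ such that*
$$\langle\xi+Gx,\eta(y_0,x)\rangle+f(y_0)-f(x)<0$$
*whenever $x\in K$, $\|x\|=r$ and $\xi\in T(x)$. (This is automatic if $K$ is bounded.)*

*Then there are $\hat x\in\operatorname{dom}f$ and $\hat\xi\in T(\hat x)$ such that*
$$\langle\hat\xi+G\hat x,\eta(y,\hat x)\rangle+f(y)-f(\hat x)\ge0,\quad\forall y\in K. \tag{3.2}$$

*Proof.* By Definition 2.2, $T$ is bounded on bounded sets. Choose
$$\ell>f(y_0)+\sup\{|\langle\xi+Gx,\eta(y_0,x)\rangle|:(x,\xi)\in\Gamma(K),\ \|x\|\le r\}.$$
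The set $K'=\{x\in K:\|x\|\le r,\ f(x)\le\ell\}$ is convex and $\tau$-compact, and it contains $y_0$.

We represent $G$ by a saddle function, an idea due to Krauss [8]. Let $L$ be a Lipschitz constant of $\eta$ on $K'\times K'$, and let $R=L\sup_{K'}\|G\|$. For $x,y\in K'$ put
$$\psi(x,y)=\inf\Big\{\sum_jb_j\langle Gy_j,\eta(y_j,x)\rangle+R\Big\|y-\sum_jb_jy_j\Big\|\Big\},$$
where the infimum is over finite families $y_j\in K'$ and $b_j\ge0$ with $\sum_jb_j=1$. By (ii),
$$\langle Gx,\eta(y,x)\rangle\le\psi(x,y)\le\langle Gy,\eta(y,x)\rangle. \tag{3.3}$$
The function $\psi$ is Lipschitz and is convex in $y$. As a function of $x$, it is an infimum of $\tau$-continuous affine functions. It vanishes if $G=0$. By Lemma 2.1(i), the function $\varphi(x,y)=\psi(x,y)+f(y)-f(x)$ therefore satisfies (A3) on $K'$.

Lemma 2.4, Theorem 3.3 and (3.3) give $(\hat x,\hat\xi)\in\Gamma(K')$ such that
$$\langle\hat\xi+Gy,\eta(y,\hat x)\rangle+f(y)-f(\hat x)\ge0,\quad\forall y\in K'.$$
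Replace $y$ by $\hat x+t(y-\hat x)$, use the convexity of $f$, divide by $t$ and let $t\to0^+$. This proves (3.2) for $y\in K'$.

Taking $y=y_0$ shows that $\|\hat x\|<r$ and $f(\hat x)<\ell$. For any $y\in\operatorname{dom}f$, the point $\hat x+t(y-\hat x)$ thus lies in $K'$ for small $t>0$. Convexity now gives (3.2) for $y$. □

**Corollary 3.5.** *Let $K$ be a nonempty bounded closed convex subset of a Hilbert space, and let $S:K\to2^K$ have compact values. If $I-S$ is Nadler quasimonotone for $\eta(y,x)=y-x$, with a modulus satisfying* (1.2), *then $S$ has a fixed point.*

*Proof.* Write the functional in Theorem 3.4 as $\hat\xi=\hat x-z$ with $z\in S(\hat x)$. Taking $y=z$ gives $\|\hat x-z\|^2\le0$. □

**Remark 3.6.** With $T=\{0\}$, Theorem 3.4 gives the theorem of [7] for bounded operators. If $S$ is nonexpansive for the Hausdorff metric, then $I-S$ satisfies (1.1) with $\omega(t)=2t$. Hence Corollary 3.5 contains the Hilbert space case of [9, 10].

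The compactness assumption on $K$ holds for closed convex subsets of a reflexive space and for weak\* closed convex subsets of a bidual, corresponding to the two settings of [3]. Our monotonicity hypothesis differs from the one used there, and we require norm compact values. Theorem 3.4 therefore does not formally contain the statements of [3].

**Remark 3.7.** Let $T(x)=\{H(x,z):z\in V(x)\}$, where $V$ is $k$-Lipschitz with compact values. Suppose that $H$ is $L$-Lipschitz in $z$ and uniformly Hölder in $x$ with exponent greater than $1/2$, and that
$$\langle H(y,z)-H(x,z),y-x\rangle\ge kL\|y-x\|^2.$$
Then Nadler's lemma gives (1.1) with a modulus satisfying (1.2).

The multifunctions covered by Theorem 3.4 need not have continuous selections, even locally. An example is $I-S$ near $0\in\mathbb C$, where $S(z)=\{w:w^2=z|z|\}$ is nonexpansive.

## 4 Variational Inequalities in Euclidean Spaces and the Critical Modulus

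In this section $X=Y=\mathbb R^d$ with the Euclidean norm, $\eta(y,x)=y-x$ and $\varphi=0$. The examples are defined on $K_0=\{x:|x|\le2\}$ and satisfy
$$0\notin T(x)\ \text{ for all }x\in K_0,\qquad\langle\xi,x\rangle>0\ \text{ for }|x|=2,\ \xi\in T(x). \tag{4.1}$$
The first property excludes interior solutions. The second excludes boundary solutions, as one sees by testing with $y=0$.

**Example 4.1.** Let $d\ge3$ and
$$T(x)=\{\xi:|\xi-x|\le1,\ |\xi|\ge\tfrac1{10}\}.$$
Then (4.1) holds. We claim that for all $x,y\in K_0$ and $\xi\in T(x)$, some $\zeta\in T(y)$ satisfies
$$|\zeta-\xi|\le3|y-x|^{1/2},\qquad\langle\zeta-\xi,y-x\rangle\ge\tfrac34|y-x|^2. \tag{4.2}$$

Put $t=|y-x|$ and $\theta=t/4\le1$. Since $d\ge3$, there is a unit vector $n$ orthogonal to $x$ and $\xi$ with $\langle n,y\rangle\ge0$. Set
$$a=y+(1-\theta)(\xi-x),\qquad\zeta=a+\sqrt\theta\,n.$$
Then $|\zeta-y|^2\le(1-\theta)^2+\theta\le1$. Also $|a-\xi|\le5t/4$ and $\langle a,n\rangle\ge0$, so
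$$|\zeta|^2\ge|a|^2+\theta\ge\frac{|a|}5-\frac1{100}+\frac t4\ge\frac1{100}.$$
Thus $\zeta\in T(y)$. Finally, $|\zeta-\xi|\le5t/4+\sqrt t/2\le3\sqrt t$ and $\langle\zeta-\xi,y-x\rangle\ge t^2-\theta t$. This proves (4.2).

**Example 4.2.** Let $d\ge2$ and
$$T(x)=\{\xi:|\xi|=1,\ \langle\xi,x\rangle\ge|x|-1\}.$$
Again (4.1) holds. We show that $T$ is Nadler quasimonotone with modulus $3\sqrt t$.

Let $\xi\in T(x)$ and $t=|y-x|$. If $\xi\in T(y)$, take $\zeta=\xi$. Otherwise $|y|>1/2$. Move $\xi$ towards $y/|y|$ along a shortest great circle arc until it reaches a point $\zeta$ with $\langle\zeta,y\rangle=|y|-1$. Then $\langle\zeta-\xi,y\rangle\le2t$. If $\alpha>\beta$ are the angles that $\xi$ and $\zeta$ make with $y$, then
$$|\zeta-\xi|^2=4\sin^2\frac{\alpha-\beta}2\le2(\cos\beta-\cos\alpha)\le8t.$$
Suppose in addition that $\langle\xi,y-x\rangle>0$. Then $|y|-1>\langle\xi,y\rangle>|x|-1$, so $\langle y,y-x\rangle>0$. In particular $\xi\ne-y/|y|$, and $\zeta$ is a nonnegative combination of $\xi$ and $y$. Hence $\langle\zeta,y-x\rangle\ge0$.

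In the plane there is no monotone counterexample, whatever the modulus.

**Lemma 4.3.** *Let $K\subseteq\mathbb R^2$ be compact and convex, with $0\in\operatorname{int}K$. Let $T$ be compact-valued and Nadler monotone with any modulus $\omega$. If $\langle\xi,x\rangle>0$ on $\Gamma(\partial K)$, then $0\in T(x)$ for some $x\in K$.*

*Proof.* Otherwise there are $\rho,M>0$ with $3\rho\le|\xi|\le M$ on $\Gamma(K)$. Put $n(\theta)=(\cos\theta,\sin\theta)$. Let $\Omega$ be the set of $r\ge0$ such that
$$(rn(\theta),-\mu n(\theta))\in\Gamma(K)\quad\text{for some }\theta\text{ and some }\mu>0.$$
This set is compact and contains $0$. Let $\bar r$ be its maximum, attained after a rotation with $\theta=0$. By the boundary condition, $\bar rn(0)\in\operatorname{int}K$.

Choose a small $\varepsilon\in(0,\rho/4)$, and then $r>\bar r$, such that $\omega(r-\bar r)<\varepsilon$ and $rn(\theta)\in K$ for $|\theta|\le3\varepsilon/\rho$. There is $\xi_0\in T(rn(0))$ with $\langle\xi_0,n(0)\rangle<0$ and $|\langle\xi_0,n'(0)\rangle|<\varepsilon$. The last inner product is nonzero because $r\notin\Omega$. After a reflection we may assume that it is negative.

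For small $h>0$ and $0\le jh\le3\varepsilon/\rho$, use Definition 2.2 successively to choose $\xi_j\in T(rn(jh))$, starting from $\xi_0$. Put
$$a_j=\langle\xi_j,n(jh)\rangle,\qquad b_j=\langle\xi_j,n'(jh+h/2)\rangle,\qquad\delta_h=\omega(rh)+Mh.$$
The numbers $|a_{j+1}-a_j|$, $|b_{j+1}-b_j|$ and $|b_j-\langle\xi_j,n'(jh)\rangle|$ are at most $\delta_h$. The chord from $rn(jh)$ to $rn(jh+h)$ has direction $n'(jh+h/2)$, so monotonicity gives
$$b_{j+1}\ge b_j-2\sin(h/2)\,a_{j+1}.$$

Take $h$ so small that $\delta_h<\varepsilon$, $h<\varepsilon/\rho$ and $-\varepsilon<b_0<0$. Suppose that $a_j<0$ and $-\varepsilon<b_j<0$. Since $|\xi_j|\ge3\rho$, we have $a_j\le-2\rho$. Hence $a_{j+1}\le-\rho$ and $b_{j+1}\ge b_j+\rho h/2$.

By induction there is a first index $J$ with $b_J\ge0$, and $Jh\le2\varepsilon/\rho+h$. At this index $a_J\le-\rho$ and $0\le b_J\le\delta_h$. Letting $h\to0$ and using compactness, we get $r\in\Omega$, a contradiction. □

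**Theorem 4.4.** *Fix $d\ge1$ and a modulus $\omega$. Consider all compact-valued multifunctions on nonempty compact convex subsets of $\mathbb R^d$.*

(a) *The variational inequality is solvable for every Nadler monotone multifunction with modulus $\omega$ if and only if $d\le2$ or* (1.2) *holds.*

(b) *It is solvable for every Nadler quasimonotone multifunction with modulus $\omega$ if and only if $d=1$ or* (1.2) *holds.*

*Proof.* Condition (1.2) is sufficient by Theorem 3.4. If it fails, then $\omega(t)\ge\kappa\sqrt t$ on $[0,4]$ for some $\kappa>0$. Examples 4.1 and 4.2, multiplied by $\kappa/3$, prove necessity in the stated dimensions.

Suppose that $K$ is a segment $[p,q]$. The function $m(x)=\min_{\xi\in T(x)}\langle\xi,q-p\rangle$ is continuous. Either $m(p)\ge0$, or $m(q)\le0$, or $m$ has a zero. In each case a minimizing $\xi$ at the corresponding point gives a solution.

It remains to treat a monotone $T$ on a planar set with $0\in\operatorname{int}K$. For $0<\varepsilon<1$, let $\Pi$ be the projection onto $(1-\varepsilon)K$. On $\partial K$, the quantity $\langle x-\Pi x,x\rangle\ge|x-\Pi x|^2$ is bounded away from zero. Thus $T+\Lambda(I-\Pi)$ satisfies Lemma 4.3 for large $\Lambda$, with modulus $\omega(t)+\Lambda t$.

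We obtain $(x,\xi)\in\Gamma(K)$ with $\xi=-\Lambda(x-\Pi x)$. Hence $\langle\xi,y-x\rangle\ge0$ for all $y\in(1-\varepsilon)K$. Let $\varepsilon\to0$ and use the compactness of $\Gamma(K)$. □

**Remark 4.5.** The same $\zeta$ must satisfy both inequalities in (1.1). To see this, we adapt the classical example of a circle with a moving gap (cf. [16]). On $K_0\subseteq\mathbb R^2$ put $\ell(x)=(2|x|-1)_+/20$. Let $S(x)$ consist of the unit vectors whose angle with $-x$ is at least $\ell(x)$, so that $S(x)$ is the whole circle for $|x|\le1/2$. Then $T=I+S$ is Lipschitz for the Hausdorff metric and satisfies (4.1).

For a unit vector $e$, the function
$$x\longmapsto\max_{v\in S(x)}\langle v,e\rangle=\cos\big((\ell(x)-\angle(e,-x))_+\big)$$
has Lipschitz constant at most $\frac3{20}(2+\frac1{10})<\frac12$. Consequently, a maximizer $\zeta$ of $\langle\cdot,y-x\rangle$ on $T(y)$ satisfies $\langle\zeta-\xi,y-x\rangle\ge\frac12|y-x|^2$ for every $\xi\in T(x)$. Thus Lipschitz continuity and strong monotonicity do not imply existence when they are witnessed by different elements of $T(y)$.

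**Remark 4.6.** One may replace $0$ in (1.1) by a relaxation $\alpha(y-x)$, as in [3]. If $\alpha(tz)=o(t^2)$ for each $z$, the proof of Lemma 2.4 is unchanged, and the monotone case of Theorem 3.4 remains valid. The relaxation $\alpha(z)=-\varepsilon|z|^2$ is not admissible for any $\varepsilon>0$. Indeed, a small positive multiple of the multifunction in Remark 4.5 is $\varepsilon$-Lipschitz, so it satisfies the relaxed condition, yet its variational inequality has no solution.
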